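# A Short Proof of Conservative Actor-Sharing Inference for Contagion under Latent Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resemblance between neighbors in a network is evidence of contagion only if latent homophily and sampling error cannot account for it. Clark recently gave a lower confidence limit for a causal risk ratio that allows for both. We give a short, self-contained proof of his actor-sharing theorem, including the normal limit, the conservative variance estimate, and causal coverage. One cumulant bound supplies every stochastic estimate. An exact ratio identity replaces the Taylor remainder analysis, and leaving the pair scores uncentered removes the variance expansions. No central limit theorem is quoted. The proof uses one of the four original rate conditions and shows that the cell-total covariance assumption can be deleted.

**MSC:** 62D20, 62G05, 60F05.

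**Keywords:** contagion, homophily, dyadic data, cumulants, conservative inference, risk ratio.

## 1. Introduction

People may resemble their contacts because they are influenced by them or because they chose contacts like themselves. When the traits behind that choice are unmeasured, observational data generally cannot separate the two explanations [10]. Clark [1] therefore bounds a controlled direct effect (CDE) from below, using an observed risk ratio and a sensitivity factor. His main theorem, "Conservative one-sided actor-sharing inference" [1, Theorem 5.1], turns this bound into a confidence limit for a single network. It allows unequal pair means and dependence between pairs with a common actor.

We prove that theorem in full, with one assumption fewer. The original proof passes through six intermediate results and imports Janson's dependency-graph central limit theorem [8]. Our probabilistic argument needs two short lemmas, both proved here. Three observations account for the difference.

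1. The relative error of the estimated risk ratio is exactly the mean pair score times a factor tending to one. There is no additive remainder to compare with the standard error. Clark controls that remainder through an eigenvalue assumption on the cell totals.
2. At the true risks, the variance estimator is a sum of squares, and the expectation of a square is at least the corresponding variance. Its sampling error and plug-in error have the same negligible order. The scores need not be split into noise, heterogeneous means, and estimation error, so no cross terms arise.
3. The count that controls the variance estimator also makes every standardized cumulant of order at least four vanish, under the same rate condition. Jensen's inequality then disposes of the third cumulant.

The ingredients have precedents. Bounding cumulants by counting connected configurations is Janson's method [8], and Tabord-Meehan [12] uses a fourth-order count for dyadic variance estimation. Lemma A.2 is a special case of Janson's convergence criterion, which in general rests on Marcinkiewicz's theorem [9]. Only the elementary cubic case is needed here, and we claim no priority for it. The ratio identity is familiar from survey sampling [2]. The sensitivity inequality is due to Ding and VanderWeele [4] and was applied to selection by Smith and VanderWeele [11]. Our proof of it condenses the one in [1].

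The conservativeness of positive semidefinite variance forms under unequal means is also known; see Gao and Ding [5] and Yap [14]. Closest to our second observation, Xu and Yap [13] compare the two-way cluster estimator of [3] with uncentered second moments. They assume that the sum of squared cluster sizes is at most of the order of the variance, which is not required here. Harrison and Jacho-Chávez [6] give related results for dyadic regression. Our contribution is the shorter route to Clark's theorem and the removal of its covariance assumption.

Sections 2 and 3 fix the design and targets. Section 4 states the sensitivity bound, and Section 5 states the main theorem. Section 6 compares its hypotheses with the original ones. Appendix A contains the proofs.

## 2. Notation and Setup

There are $n$ actors with binary outcomes $Y_i^{t-1}$ and $Y_i^t$, latent traits $U_i$, and ties $A_{ij}\in\{0,1\}$, which need not be symmetric. A *row* is an ordered pair $a=(i,j)$, $i\ne j$, retained as eligible for analysis. It has exposure $Y_j^{t-1}$, outcome $Y_i^t$, latent type $u=(U_i,U_j)$, and a measured stratum $c$ in a fixed finite set $\mathcal C$. The row is *connected* if $A_{ij}=1$. Let $w_c$ be the fraction of connected rows in stratum $c$.

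The design $\mathcal F_n$ fixes all of these objects except the second-wave outcomes. All probabilities and moments are conditional on $\mathcal F_n$. Limits are taken along the sequence of designs as $n\to\infty$, and we omit the index $n$.

Let $\mathcal D$ consist of the unordered pairs of actors carrying a connected row. For $d\in\mathcal D$, let $W_d$ list the outcomes of its one or two connected rows. Put
$$
m=|\mathcal D|,\qquad \Delta=\max_{d\in\mathcal D}\bigl|\{e\in\mathcal D:e\cap d\ne\varnothing\}\bigr|.
$$
Let $Q_{dyc}$ count the connected rows of $d$ with exposure $y$ and stratum $c$, and let $M_{dyc}$ be the sum of their outcomes. The totals over $d$ are $Q_{yc}$ and $M_{yc}$.

## 3. Risk-Ratio Targets

The empirical cell risks and their means are
$$
\widehat r_{yc}=M_{yc}/Q_{yc},\qquad r_{yc}=E\widehat r_{yc}.
$$
For an array $\theta=(\theta_{yc})$, write $R_y(\theta)=\sum_cw_c\theta_{yc}$. With $R_y=R_y(r)$ and $\widehat R_y=R_y(\widehat r)$, the observed risk ratio and its estimator are
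$$
\mathrm{RR}=R_1/R_0,\qquad \widehat{\mathrm{RR}}=\widehat R_1/\widehat R_0 .
$$
We take all $Q_{yc}$ and $R_y$ to be positive.

For a row $a=(i,j)$, let $\rho_{a,y}$ be the probability that the potential outcome of $i$ equals one when $Y_j^{t-1}$ is set to $y$ and $A_{ij}$ to one, with the remaining background unchanged. Let $f_{yc}(u)$ be the average of $\rho_{a,y}$ over connected rows of type $u$ in stratum $c$. Within that stratum, denote the distribution of latent types by

- $p_{yc}$ among connected rows with exposure $y$;
- $p_{Ac}$ among all connected rows;
- $p_c$ among all rows.

**Definition 3.1 (Causal risk ratios).** The naturally connected CDE is
$$
\mathrm{CRR}^{\rm conn}=\frac{R_1^{\rm conn}}{R_0^{\rm conn}},\qquad
R_y^{\rm conn}=\sum_cw_c\sum_up_{Ac}(u)f_{yc}(u).
$$
The forced-contact CDE, $\mathrm{CRR}^{\rm fc}$, replaces the inner sum by the average of $\rho_{a,y}$ over all rows in stratum $c$.

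## 4. CDE Sensitivity Bounds

The causal assumptions are the finite-frame assumptions of [1].

**Assumption 4.1 (Causal bridge).** A connected row with exposure $y$ reveals its potential outcome under $y$. Each $(u,c)$ occurring among connected rows occurs with both exposures. Among connected rows of type $(u,c)$ with exposure $y$, the average of $\rho_{a,y}$ is $f_{yc}(u)$.

**Assumption 4.2 (Forced-contact transport).** The distributions $p_c$ and $p_{Ac}$ have the same support, and the average of $\rho_{a,y}$ over all rows of type $(u,c)$ is $f_{yc}(u)$.

The sensitivity parameters are numbers $\Lambda_{yc},\Gamma_{yc}\ge1$ satisfying
$$
\max_uf_{yc}(u)\le\Lambda_{yc}\min_uf_{yc}(u),\qquad
p_{1c}\le\Gamma_{1c}\,p_{Ac},\qquad p_{Ac}\le\Gamma_{0c}\,p_{0c}.
\tag{1}
$$
They may in particular be common to all strata, as in [1]. Define
$$
B(\Lambda,\Gamma)=\frac{\Lambda\Gamma}{\Lambda+\Gamma-1},\qquad
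B_y=\max_cB(\Lambda_{yc},\Gamma_{yc}),\qquad BF_{\rm conn}=B_1B_0 .
$$
For forced contact, suppose also that $p_{Ac}\le\Gamma'_{1c}\,p_c$ and $p_c\le\Gamma'_{0c}\,p_{Ac}$. Define $BF_{\rm fc}$ by the same formula with $\Gamma_{yc}\Gamma'_{yc}$ in place of $\Gamma_{yc}$.

**Proposition 4.1 (CDE lower bounds [1, 4, 11]).** *Under Assumption 4.1 and these sensitivity restrictions, $\mathrm{CRR}^{\rm conn}\ge\mathrm{RR}/BF_{\rm conn}$. If Assumption 4.2 also holds, then $\mathrm{CRR}^{\rm fc}\ge\mathrm{RR}/BF_{\rm fc}$.*

## 5. Estimation and One-Sided Inference

### 5.1 Pair scores and the actor-sum variance

Regard the pair scores and their actor sum of squares as functions of the cell risks:
$$
s_d(\theta)=\sum_{y,c}(2y-1)\,\frac{m\,w_c}{Q_{yc}}\,
\frac{M_{dyc}-\theta_{yc}Q_{dyc}}{R_y(\theta)},
\tag{2}
$$
$$
V(\theta)=\sum_{g=1}^n\Bigl(\sum_{d\ni g}s_d(\theta)\Bigr)^2
=\sum_{d,e}|d\cap e|\,s_d(\theta)s_e(\theta).
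\tag{3}
$$
Set
$$
T=\sum_ds_d(r),\qquad \sigma^2=\operatorname{Var}T,\qquad
\widehat\sigma_{\rm AS}^2=V(\widehat r)/m^2 .
$$
In the notation of [1], $\widehat\phi_d=s_d(\widehat r)/m$ and $S_{n,d}=s_d(r)-Es_d(r)$. Thus $\widehat\sigma^2_{\rm AS}$ is Clark's actor-sum estimator, and $\sigma^2$ is his $\sigma_n^2$. The statistics may be defined arbitrarily when $\widehat R_0\widehat R_1=0$, an event whose probability will tend to zero.

### 5.2 Actor-sharing inference

**Assumption 5.1 (Actor dissociation).** If no actor occurs in both $\mathcal D',\mathcal D''\subset\mathcal D$, then $(W_d)_{d\in\mathcal D'}$ and $(W_d)_{d\in\mathcal D''}$ are independent.

**Assumption 5.2 (Positivity and rate).** For some $\epsilon>0$ and all large $n$, we have $Q_{yc}\ge\epsilon m$ and $R_y\ge\epsilon$ for all $y,c$, and $\sigma>0$. Moreover,
$$
\eta:=m\Delta^3/\sigma^4\longrightarrow0 .
$$

Both assumptions are among the hypotheses of the original theorem.

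**Theorem 5.1 (Conservative actor-sharing inference).** *Under Assumptions 5.1 and 5.2,*
$$
\frac{\log\widehat{\mathrm{RR}}-\log\mathrm{RR}}{\sigma/m}\xrightarrow{d}N(0,1)
\tag{4}
$$
*and*
$$
\frac{\widehat\sigma_{\rm AS}^2}{\sigma^2/m^2}\ge1+o_p(1).
\tag{5}
$$
*Suppose also that Assumption 4.1 and the restrictions (1) hold. Let $BF\ge BF_{\rm conn}$ be $\mathcal F_n$-measurable, let $0<\alpha<1/2$, and let $z_{1-\alpha}$ be the standard normal quantile. Then*
$$
\liminf_{n\to\infty}P\left\{\mathrm{CRR}^{\rm conn}\ge
\frac{\widehat{\mathrm{RR}}\,\exp(-z_{1-\alpha}\widehat\sigma_{\rm AS})}{BF}\right\}\ge1-\alpha .
\tag{6}
$$

**Corollary 5.1 (Forced-contact inference).** *If, in addition, Assumption 4.2 holds and $BF\ge BF_{\rm fc}$, then (6) holds with $\mathrm{CRR}^{\rm fc}$ in place of $\mathrm{CRR}^{\rm conn}$.*

## 6. Discussion

Clark lists three further rates: $\Delta/m\to0$, $\sigma/m\to0$, and $(m/\Delta)^{1/k}\Delta/\sigma\to0$ for some integer $k\ge3$. These follow from Assumptions 5.1 and 5.2. The proof below gives $\Delta/m\to0$ and $\sigma^2=O(m\Delta)$, and the third expression equals $\eta^{1/4}$ when $k=4$.

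He also assumes that the covariance matrix of $(M_{yc})$ has largest eigenvalue $O(\sigma^2)$. Removing this condition strictly enlarges the theorem's scope. For an example, take one stratum and independent Bernoulli$(1/2)$ outcomes. Give each ego its own alters, and retain only the ego-to-alter rows. Let $N$ egos have one alter of each exposure. For each $y$, let a further $L=\lfloor N^{3/5}\rfloor$ egos have a single alter, with exposure $y$.

Here $m=2(N+L)$, $\Delta=2$, and $s_d(r)=\pm4(Y_i^t-\tfrac12)$. The two scores of each of the first $N$ egos cancel, so $\sigma^2=8L$ and $\eta\asymp N^{-1/5}$. Theorem 5.1 applies, although
$$
\operatorname{Var}(M_{yc})/\sigma^2=m/(64L)\longrightarrow\infty .
$$

A third-moment normal approximation such as [7], applied with the uniform bound on the pair scores, would require $m\Delta^2/\sigma^3\to0$. That condition is stronger than $\eta\to0$ and fails in the example. This is why Lemma A.2 makes no assumption on the third cumulant.

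The ego-cluster bootstrap in [1] is a separate result under a stronger sampling assumption, and we do not treat it.

## Appendix A. Proofs

### A.1 Proof of the bounds

*Proof of Proposition 4.1.* Let $p,q$ be probability vectors with $p\le\Gamma q$, and let $f\ge0$ satisfy $\max f\le\Lambda\min f$. The vector $\Gamma q-p$ is nonnegative and has total mass $\Gamma-1$, so
$$
\Gamma\,q\cdot f-p\cdot f\ \ge\ (\Gamma-1)\min f\ \ge\ \frac{\Gamma-1}{\Lambda}\,p\cdot f .
$$
Equivalently, $p\cdot f\le B(\Lambda,\Gamma)\,q\cdot f$.

Assumption 4.1 gives $r_{yc}=p_{yc}\cdot f_{yc}$. Hence (1) implies
$$
r_{1c}\le B_1\,p_{Ac}\cdot f_{1c},\qquad p_{Ac}\cdot f_{0c}\le B_0\,r_{0c}.
$$
Summing with weights $w_c$ gives $R_1\le B_1R_1^{\rm conn}$ and $R_0^{\rm conn}\le B_0R_0$. Also $R_0^{\rm conn}>0$, because $R_0>0$ and $p_{Ac}$ has the same support as $p_{0c}$. Division gives the first bound.

Under Assumption 4.2, the forced-contact risks are $\sum_cw_c\,p_c\cdot f_{yc}$. The same argument applies with $p_c$ in place of $p_{Ac}$ and $\Gamma_{yc}\Gamma'_{yc}$ in place of $\Gamma_{yc}$. ∎

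### A.2 Actor-sharing inference

Recall that the joint cumulant of bounded variables $X_1,\dots,X_k$ is
$$
\kappa(X_1,\dots,X_k)
=\frac{\partial^k}{\partial\lambda_1\cdots\partial\lambda_k}\log Ee^{\sum_i\lambda_iX_i}\Big|_{\lambda=0}
=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{I\in\pi}E\prod_{i\in I}X_i,
$$
where $\pi$ ranges over partitions of $\{1,\dots,k\}$. By the first expression, it vanishes when the variables split into two nonempty independent groups. By the second, it is multilinear and bounded in terms of $k$ and a bound on the variables. Write $\kappa_k(X)=\kappa(X,\dots,X)$, so that $\kappa_2$ is the variance. The second expression also defines cumulants for any variable with all moments finite.

Call a tuple of pairs in $\mathcal D$, with repetitions allowed, *linked* if its entries cannot be split into two nonempty groups with no actor in common.

**Lemma A.1 (Cumulant bound).** *Let $F=\sum_\tau F_\tau$ be a sum over linked $h$-tuples, where $F_\tau$ is a function of $(W_d)_{d\in\tau}$ and $|F_\tau|\le K$. Under Assumption 5.1,*
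$$
|\kappa_k(F)|\le C\,m\Delta^{hk-1},
$$
*where $C$ depends only on $h$, $k$, and $K$.*

*Proof.* Expand $\kappa_k(F)=\sum\kappa(F_{\tau_1},\dots,F_{\tau_k})$. Each term is bounded by a constant. If the concatenation of $\tau_1,\dots,\tau_k$ splits into two groups with no common actor, then each $\tau_i$, being linked, lies wholly in one group. The term then vanishes by Assumption 5.1.

It remains to count linked tuples of length $\ell=hk$. Such a tuple can be reordered so that every entry after the first shares an actor with an earlier one. There are therefore at most $\ell!\,m\prod_{i=1}^{\ell-1}(i\Delta)$ of them. ∎

**Lemma A.2 (Normal limit).** *Let $X_n$ have all moments finite, mean zero, and variance one. If $\kappa_k(X_n)\to0$ for every $k\ge4$, then $X_n\xrightarrow{d}N(0,1)$.*

*Proof.* The sequence is tight, so it suffices to identify an arbitrary subsequential limit $Z$. Since $EX_n^4=3+\kappa_4(X_n)$ is bounded, so is $\kappa_3(X_n)=EX_n^3$. Moments are polynomials in cumulants, so every moment is bounded in $n$. By uniform integrability, all moments converge along the subsequence. Thus $Z$ has cumulants $0,1,\gamma,0,0,\dots$ for some real $\gamma$.

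This says that $\sum_k\lambda^kEZ^k/k!$ is the Taylor series of the entire function $\exp(\lambda^2/2+\gamma\lambda^3/6)$. Its even part converges, so $Ee^{|\lambda Z|}\le2E\cosh(\lambda Z)<\infty$, and we may sum under the expectation. Jensen's inequality now gives
$$
\exp(\lambda^2/2+\gamma\lambda^3/6)=Ee^{\lambda Z}\ge e^{\lambda EZ}=1
\qquad\text{for all real }\lambda .
$$
A polynomial of degree three takes negative values, so $\gamma=0$. Hence $Z$ is standard normal. ∎

*Proof of Theorem 5.1.* Consider the convex set
$$
\Theta=\{\theta\in[0,1]^{2|\mathcal C|}:R_0(\theta),R_1(\theta)\ge\epsilon/2\}.
$$
In (2) we have $m/Q_{yc}\le1/\epsilon$ and $0\le M_{dyc}\le Q_{dyc}\le2$. The scores and their gradients are therefore bounded on $\Theta$ by a constant depending only on $\epsilon$ and $|\mathcal C|$. Apply Lemma A.1 with $h=1$ to $M_{yc}$ and $T$, and with $h=2$ to $V(r)$:
$$
\operatorname{Var}\widehat r_{yc}=O(\Delta/m),\qquad
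\kappa_k(T)=O(m\Delta^{k-1}),\qquad
\operatorname{Var}V(r)=O(m\Delta^3).
\tag{7}
$$
Since $\Delta\le m$, we have $(\Delta/\sigma)^4\le\eta\to0$. Boundedness of the scores gives $\sigma=O(m)$, so also $\Delta/m\to0$. Thus $\widehat r-r=O_p(\sqrt{\Delta/m})=o_p(1)$, and $\widehat r\in\Theta$ with probability tending to one.

*Normality.* Summing (2) over $d$ gives $T=m(\widehat R_1/R_1-\widehat R_0/R_0)$. Hence $ET=0$, and we have the exact identity
$$
\frac{\widehat{\mathrm{RR}}}{\mathrm{RR}}-1=\frac{R_0}{\widehat R_0}\,\frac Tm .
$$
Because $\widehat R_y/R_y\xrightarrow{p}1$ and $\log(1+x)=x(1+o(1))$ as $x\to0$,
$$
\log\widehat{\mathrm{RR}}-\log\mathrm{RR}=(1+o_p(1))\,T/m .
$$
For $k\ge4$, (7) gives $\kappa_k(T/\sigma)=O\bigl(\eta\,(\Delta/\sigma)^{k-4}\bigr)\to0$. Lemma A.2 and Slutsky's theorem prove (4).

*Variance.* A second moment is at least the variance, so
$$
EV(r)\ \ge\ \sum_g\operatorname{Var}\Bigl(\sum_{d\ni g}s_d(r)\Bigr)
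=\sigma^2+\sum_d\operatorname{Var}s_d(r)\ \ge\ \sigma^2 .
$$
The equality holds because the covariance of $s_d(r)$ and $s_e(r)$ is counted twice if $d=e$ and once if $d,e$ share exactly one actor. It is zero otherwise.

The double sum in (3) has at most $m\Delta$ nonzero terms, so $V$ is Lipschitz on $\Theta$ with constant $O(m\Delta)$. Hence
$$
V(\widehat r)-V(r)=O_p\bigl(m\Delta\sqrt{\Delta/m}\bigr)=O_p\bigl(\sqrt{m\Delta^3}\bigr).
$$
By (7) and Chebyshev's inequality, $V(r)-EV(r)$ has the same order. Therefore $V(\widehat r)/\sigma^2\ge1+O_p(\sqrt\eta)$, which proves (5).

*Coverage.* Write $z=z_{1-\alpha}>0$. For any $\delta\in(0,1)$,
$$
P\bigl\{\widehat{\mathrm{RR}}\,e^{-z\widehat\sigma_{\rm AS}}>\mathrm{RR}\bigr\}
\le P\Bigl\{\frac{\log\widehat{\mathrm{RR}}-\log\mathrm{RR}}{\sigma/m}>(1-\delta)z\Bigr\}
+P\Bigl\{\frac{\widehat\sigma_{\rm AS}}{\sigma/m}<1-\delta\Bigr\}.
$$
By (4) and (5), the right side tends to $1-\Phi((1-\delta)z)$, where $\Phi$ is the standard normal distribution function. Letting $\delta\downarrow0$ shows that the limit superior of the left side is at most $\alpha$. Proposition 4.1 gives $\mathrm{RR}\le BF\cdot\mathrm{CRR}^{\rm conn}$, and (6) follows. ∎

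*Proof of Corollary 5.1.* In the last step above, use $\mathrm{RR}\le BF\cdot\mathrm{CRR}^{\rm fc}$, which is the second part of Proposition 4.1. ∎
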